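\documentclass[aps,amsmath,onecolumn,pre,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Non-crossing Brownian bridges at the tip of a semicircle:\\ M\"untz ensembles and a parabolic cylinder hard edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many non-crossing Brownian paths above a flat wall are described, close to the wall, by the hard-wall kernel. We ask what replaces this kernel where the wall has a square root singularity, as the semicircle of the Ferrari-Spohn model has at its tips. For $N$ bridges above two adjacent semicircles, we obtain the exact joint distribution at the junction. It is a product of two generalized Vandermonde determinants whose exponents are twice the energy levels of a harmonic oscillator with a hard wall. We then consider any continuous wall, independent of $N$, with $g(\tau_*\pm s)-g(\tau_*)=W_\pm\sqrt{s}+o(\sqrt{s})$. We prove that as $N\to\infty$ the lowest particles at time $\tau_*$ converge to a determinantal process, whose kernel is explicit in terms of the parabolic cylinder functions $D_z(W_\pm)$. The limit depends only on the unordered pair $\{W_-,W_+\}$, and it determines this pair. It is the hard-wall process exactly when $W_-=W_+=0$.
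\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Brownian paths that are conditioned to avoid a moving wall forget most of its shape. Ferrari and Spohn \cite{FS} showed that a bridge above a large semicircle has an Airy-type distribution in which the wall enters only through its curvature. Gauti\'e and Smith \cite{GS} extended this model to $N$ non-crossing bridges above the semicircle $W\sqrt{\tau(T-\tau)/T}$. They mapped it to Brownian motions with a square root barrier \cite{Breiman,GLMS}, and so to fermions in a harmonic potential with a hard wall at $W$. For $W\gg1$ and then $N\gg1$, they found Tracy-Widom statistics for the top particle and the hard-wall kernel
\be
\label{eq:Hb}
K_{\rm Hb}(x,y)=\frac{\sin(x-y)}{\pi(x-y)}-\frac{\sin(x+y)}{\pi(x+y)}
\ee
for the bottom ones. The top of the associated diffusion has since been shown to converge to the Airy process and to the Airy line ensemble \cite{FSh,DS}. The kernel \eqref{eq:Hb} also governs non-crossing excursions \cite{TW} and fermions in a box \cite{LLMS}. Other limits at a wall are known at the critical points where the gas first touches it \cite{Delvaux,FV,LW}, and in those works the wall is straight.

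The semicircle has two points at which it is not locally straight on any scale, namely its tips. There it grows like the square root of time, as the paths themselves do. In Ref.~\cite{GS} the particles are pinned at the tips, which appear only as a difficulty to be regularized. This suggests a question: what do the particles look like when they pass freely over such a tip?

In this work we answer it. For a wall made of two adjacent semicircles, we find the distribution at the junction for every $N$, see Eq.~\eqref{eq:exact}. The fermion energies of Ref.~\cite{GS} reappear in it as the exponents of two generalized Vandermonde determinants. Our main result, Theorem~\ref{thm:main}, concerns any fixed continuous wall with square root behavior on each side of the observation time. As $N\to\infty$, the bottom particles at that time converge to a determinantal process with the kernel \eqref{eq:K}. To our knowledge, this two-parameter family of hard edges has not appeared before.

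The main difficulty is that both sequences of exponents are irregular. Hard-edge universality is known for the Muttalib-Borodin ensembles, where both are arithmetic progressions \cite{Borodin,KM,Wang}. Exact formulas are available for the Laguerre weight when one of them is a progression \cite{Cheliotis,FW}, see also \cite{CZ}. Two arbitrary sequences can be handled exactly for the uniform weight, which corresponds to last passage percolation \cite{Johansson,BP,BO}. In that setting Johansson \cite{Johansson} obtained limit kernels of the same general form as ours, for other exponents. The Brownian problem has two irregular sequences and a Gaussian weight, and we know of no explicit inverse for its Gram matrix. We prove a universality theorem for such ensembles, Theorem~\ref{thm:muntz}, which does not need one.

Section~\ref{sec:results} defines the model and states the results. Section~\ref{sec:derivation} derives the exact distribution and reduces a general wall to it. Section~\ref{sec:largeN} takes the large-$N$ limit and studies the limiting process. Section~\ref{sec:conclusion} lists some questions that remain open.

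\section{Presentation of the model and results}
\label{sec:results}

\subsection{Definition of the problem}

Let $A_1<\dots<A_N$ be standard Brownian bridges from $0$ to $0$ on $[0,T]$, conditioned not to cross. As usual, they are defined as a limit of bridges with distinct endpoints. A \emph{wall} is a continuous function $g$ on $[0,T]$ with $g(0)=g(T)=0$. It does not depend on $N$ and need not be concave.

We condition on $A_1>g$ throughout $[\tau_0,T-\tau_0]$, fix an observation time $0<\tau_*<T$, and consider the distances
\be
x_k=A_k(\tau_*)-g(\tau_*),\qquad k=1,\dots,N .
\ee
Their law converges as $\tau_0\to0$ (see Section~\ref{sec:compare}), and we always mean this limit. We set
\be
v=\frac{\tau_*(T-\tau_*)}{T},\qquad k_F=\sqrt{\frac{2N}{v}} .
\ee
We say that the wall has \emph{tip coefficients} $W_\pm$ at $\tau_*$ if the limits
\be
\label{eq:tip}
W_\pm=\lim_{s\downarrow0}\frac{g(\tau_*\pm s)-g(\tau_*)}{\sqrt s}
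\ee
exist. Positive coefficients describe a notch and negative ones a thorn. Both vanish at a smooth point or at a corner. The basic example, for real $h$ and $W_\pm$, is the two-arc wall
\be
\label{eq:arcs}
g_{h,W_-,W_+}(\tau)=
\begin{cases}
h\,\dfrac{\tau}{\tau_*}+W_-\sqrt{\dfrac{\tau(\tau_*-\tau)}{\tau_*}}, & \tau\le\tau_*,\\[4mm]
h\,\dfrac{T-\tau}{T-\tau_*}+W_+\sqrt{\dfrac{(T-\tau)(\tau-\tau_*)}{T-\tau_*}}, & \tau\ge\tau_* .
\end{cases}
\ee
For $h=0$ and $W_\pm>0$ it consists of two semicircles side by side.

\subsection{Outline of the mapping}

On each arc, the mapping of Refs.~\cite{GLMS,GS} leads to fermions with the one-particle Hamiltonian
\be
\label{eq:H}
\hat H_W=-\frac12\frac{\partial^2}{\partial X^2}+\frac{X^2}{8}-\frac14\quad\text{on }X>W,
\ee
with a Dirichlet condition at $X=W$. Let $D_z(X)$ be the parabolic cylinder function, and let
\be
0<a_1(W)<a_2(W)<\cdots\quad\text{be the zeros of}\quad z\mapsto D_z(W).
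\ee
The eigenfunctions of $\hat H_W$ are $D_{a_k}(X)$, with energies $a_k/2$. In particular $a_k(0)=2k-1$. The ground state energy of $m$ fermions is $E(m,W)=\frac12\sum_{k\le m}a_k(W)$. It is the survival exponent of $m$ non-crossing Brownian motions above $W\sqrt t$ \cite{GLMS}.

The mapping sends the tip of an arc to infinite time, and a fixed distance from the tip to $X=\infty$. Only the tails $D_a(X)\sim X^ae^{-X^2/4}$ survive there, so the Slater determinant becomes $\det[x_j^{a_i}]$. For large $N$, we obtain the exponents $a_k(W)$ approximately from those of the flat wall by inserting or deleting a sparse set. Each insertion or deletion acts on the limiting kernel by an explicit unitary operator that does not depend on the weight. This lets us replace the Gaussian weight by the uniform one.

\subsection{Results}

Throughout this subsection, $a_k=a_k(W_-)$ and $b_k=a_k(W_+)$.

\begin{theorem}
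\label{thm:exact}
For the two-arc wall \eqref{eq:arcs} and every $N$, the joint density of the distances at time $\tau_*$ is
\be
\label{eq:exact}
R(\vec x)\propto\det_{1\le i,j\le N}\big[x_j^{a_i}\big]\det_{1\le i,j\le N}\big[x_j^{b_i}\big]\prod_{j=1}^Ne^{-(x_j+h)^2/2v},\qquad 0<x_1<\dots<x_N .
\ee
\end{theorem}

Let $\mathcal C$ be the contour that runs along two rays from $e^{-\ii\pi/4}\infty$ through $0$ to $e^{\ii\pi/4}\infty$. Define
\be
\label{eq:K}
K_{W_-,W_+}(x,y)=\int_0^1\varphi_{W_-,W_+}(px)\,\varphi_{W_+,W_-}(py)\,dp,
\qquad
\varphi_{W,W'}(x)=\int_{\mathcal C}\frac{dz}{2\pi\ii}\,\frac{D_{-1-z}(W')}{D_z(W)}\,x^z .
\ee

\begin{theorem}
\label{thm:main}
Let $g$ be any wall with finite tip coefficients $W_\pm$ at $\tau_*$. For every $m$, the vector $(k_Fx_1,\dots,k_Fx_m)$ converges in law as $N\to\infty$ to the first $m$ points $\xi_1<\dots<\xi_m$ of the determinantal process on $(0,\infty)$ with kernel $K_{W_-,W_+}$.
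\end{theorem}

The next theorem describes the limit. Put $c_k=-D_{-1-a_k}(W_+)/\partial_zD_z(W_-)|_{z=a_k}$, and define $c_k'$ by exchanging the two sides.

\begin{theorem}
\label{thm:props}
\begin{enumerate}
\item[(i)] For every $m$, as $r\to0$,
\be
\label{eq:small}
P(\xi_m\le r)\sim C_m\,r^{\,m+2E(m,W_-)+2E(m,W_+)},\qquad
C_m=\Big(\det_{1\le i,j\le m}\frac1{1+a_i+b_j}\Big)^2\prod_{k=1}^mc_kc_k'>0 .
\ee
\item[(ii)] Two of the limit processes agree up to a dilation if and only if they have the same unordered pair $\{W_-,W_+\}$. For $W_\pm=0$ the kernel is $K_{\rm Hb}$.
\item[(iii)] Let $\mathcal G(n)$ be the last passage time from $(1,1)$ to $(n,n)$ for independent exponential weights with rates $1+a_i+b_j$. Then $2n\,e^{-\mathcal G(n)}$ converges in law to $\xi_1$.
\item[(iv)] If both limits in \eqref{eq:tip} are $+\infty$, then $k_Fx_1\to\infty$ in probability. If both are $-\infty$, then $k_Fx_m\to0$ in probability for every $m$.
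\end{enumerate}
\end{theorem}

For a cusp $g(\tau)-g(\tau_*)\sim c\,|\tau-\tau_*|^\alpha$ with $c\ne0$, the exponent $\alpha=1/2$ is therefore critical. For $\alpha>1/2$ the limit is the hard-wall process. For $\alpha=1/2$ it is a different process for every $c$. For $\alpha<1/2$ the bottom particles do not live on the scale $1/k_F$.

\section{Detailed derivation}
\label{sec:derivation}

\subsection{Mapping to fermions on one arc}

Let $\Delta$ be the Vandermonde determinant. On $[\tau_0,T-\tau_0]$, the non-crossing bridges are Brownian motions killed at collisions, with the weight $\Delta(\vec y)e^{-|\vec y|^2/2\tau_0}$ at both ends. By the Markov property, the conditioned density at time $\tau_*$ is proportional to a product $Z_-Z_+$. Here $Z_-(\vec y,\tau)$ is the density at time $\tau$ of particles that start from this weight at time $\tau_0$ and are killed at collisions and at the wall. The factor $Z_+$ is its time-reversed analogue, so it suffices to compute $Z_-$. We write $W=W_-$.

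Subtracting $h\tau/\tau_*$ from all paths removes the linear part of the wall. By the Cameron-Martin formula, this leaves the entrance weight unchanged up to a constant and produces a factor $\exp(-h\sum_jx_j/\tau_*)$ at time $\tau_*$. We may thus take $h=0$ and restore this factor at the end.

Following Refs.~\cite{GLMS,GS}, we set
\be
\label{eq:map}
\sigma=\ln\frac{\tau}{\tau_*-\tau},\qquad
X_j=\frac{y_j}{\sqrt{\tau(\tau_*-\tau)/\tau_*}},\qquad
Z_-(\vec y,\tau)=\tau^{-N/2}e^{-|\vec y|^2/2\tau+|\vec X|^2/4}\,\Psi(\vec X,\sigma).
\ee
In the variables $(X,\sigma)$, a Brownian bridge on $[0,\tau_*]$ is a stationary Ornstein-Uhlenbeck process and the arc is the level $X=W$. The killed heat flow becomes $\partial_\sigma\Psi=-\sum_j\hat H_W^{(j)}\Psi$ on the chamber $W<X_1<\dots<X_N$, with Dirichlet conditions. The ground state of this problem is $\det[D_{a_i}(X_j)]$. It is simple and has constant sign in the chamber.

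\subsection{The limits $\tau_0\to0$ and $\tau\to\tau_*$}

The entrance weight corresponds to $\Psi\propto\Delta(\vec X)e^{-|\vec X|^2/4}$, imposed at a time $\sigma_0$ that tends to $-\infty$. This function is positive, square integrable and independent of $\tau_0$, so it has a fixed nonzero overlap with the ground state. After normalization, $\Psi(\cdot,0)$ therefore converges in $L^2$ to the ground state.

At $\sigma=0$, that is at $\tau=\tau_*/2$, the exponent in \eqref{eq:map} vanishes. Hence $Z_-(\cdot,\tau_*/2)$ converges in $L^2(d\vec y)$. The killed heat flow is a contraction of $L^2$, so $Z_-(\cdot,\tau)$ converges in $L^2$ for all $\tau_*/2\le\tau\le\tau_*$. For $\tau<\tau_*$ the limit is, up to a constant,
\be
\label{eq:ground}
\tau^{-N/2}e^{-|\vec y|^2/2\tau}\det_{1\le i,j\le N}\Big[e^{-a_i\sigma/2}e^{X_j^2/4}D_{a_i}(X_j)\Big].
\ee

Now let $\tau\uparrow\tau_*$ with $y_j>0$ fixed. Then $X_j\to\infty$, while $e^{-\sigma/2}X_j=y_j\sqrt{\tau_*}/\tau\to y_j/\sqrt{\tau_*}$. Since $e^{X^2/4}D_a(X)\sim X^a$ \cite{DLMF}, the expression \eqref{eq:ground} converges to a multiple of $e^{-|\vec y|^2/2\tau_*}\det[y_j^{a_i}]$, locally uniformly on $0<y_1<\dots<y_N$. By continuity of the paths, this is the killed density at time $\tau_*$.

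The same argument applies to $Z_+$. Both factors converge in $L^2$ as $\tau_0\to0$, so their product converges in $L^1$ and can be normalized. Restoring $h$ and using $1/\tau_*+1/(T-\tau_*)=1/v$ proves Theorem~\ref{thm:exact}.

\subsection{The exponents}

Call a strictly increasing positive sequence $\ba$ \emph{admissible} if $a_k=2k+O(\sqrt k)$. We measure distances between such sequences by $\delta(\ba,\ba')=\sum_k|1/a_k-1/a_k'|<\infty$. For admissible $\ba$, the limit
\be
\label{eq:Pi}
\Pi_\ba(z)=\lim_{n\to\infty}\Pi_{\ba,n}(z),\qquad \Pi_{\ba,n}(z)=(2n)^{z/2}\prod_{k=1}^n\Big(1-\frac z{a_k}\Big),
\ee
exists locally uniformly. It is an entire function of order one.

\begin{lemma}
\label{lem:spec}
The zeros of $z\mapsto D_z(W)$ are positive and simple, and
\be
\label{eq:weyl}
a_k(W)=2k+\frac{2W}{\pi}\sqrt{2k}+O(1),\qquad \Pi_{\ba(W)}(z)=e^{W^2/4}D_z(W).
\ee
Each $a_k(W)$ is analytic and increasing in $W$, and $W\mapsto\ba(W)$ is continuous for $\delta$.
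\end{lemma}

\begin{proof}
If $D_z(W)=0$, then $D_z$ is an eigenfunction of the positive self-adjoint operator $\hat H_W$, so $z>0$. Differentiating $D_z''+(z+\frac12-\frac{X^2}4)D_z=0$ in $z$ gives, at such a zero,
\[
D_z'(W)\,\partial_zD_z(W)=-\int_W^\infty D_z(X)^2\,dX<0 .
\]
The zeros are therefore simple. By the implicit function theorem they are analytic and increasing in $W$.

By Sturm's oscillation theorem, the number of $a_k(W)$ below $\nu$ is the number of zeros of $D_\nu$ in $(W,\infty)$. For $W=0$ this is $\nu/2+O(1)$. By Sturm's comparison theorem, $D_\nu$ has $|W|\sqrt\nu/\pi+O(1)$ zeros between $0$ and $W$. Thus $k=a_k/2-W\sqrt{a_k}/\pi+O(1)$, which gives the first formula in \eqref{eq:weyl}. Continuity for $\delta$ follows from monotonicity in $W$ and dominated convergence.

For the second formula we use \cite{DLMF}
\be
\label{eq:Dint}
D_{-s}(W)=\frac{e^{-W^2/4}}{\Gamma(s)}\int_0^\infty t^{s-1}e^{-Wt-t^2/2}\,dt,\qquad \operatorname{Re}s>0 .
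\ee
Together with $D_{z+1}(W)=WD_z(W)-zD_{z-1}(W)$, this shows that $D_z(W)$ has order at most one in $z$. Hadamard's theorem gives $D_z(W)=e^{-W^2/4+\kappa z}\,\Pi_{\ba(W)}(z)$ with $\kappa$ real. For $W=0$ we have $D_z(0)=2^{z/2}\sqrt\pi/\Gamma(\frac{1-z}2)$, and Euler's product for $\Gamma$ gives $\kappa=0$.

For general $W$, let $s\to+\infty$. Laplace's method in \eqref{eq:Dint} gives $\ln[D_{-s}(W)/D_{-s}(0)]=O(\sqrt s)$. On the other hand,
\[
\frac1s\ln\frac{\Pi_{\ba(W)}(-s)}{\Pi_{\ba(0)}(-s)}=\sum_k\frac1s\ln\frac{1+s/a_k(W)}{1+s/a_k(0)}\longrightarrow0,
\]
because the $k$-th term tends to zero and is bounded by $|1/a_k(W)-1/a_k(0)|$. Hence $\kappa=0$.
\end{proof}

\subsection{Comparison with a general wall}
\label{sec:compare}

We use the standard monotone coupling \cite[Lemmas 2.6 and 2.7]{CH}: non-crossing Brownian bridges above a wall increase stochastically when the wall or their endpoints are raised. By passing to limits, this covers coinciding endpoints and walls imposed only on a subinterval.

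It follows that the law of $\vec x$ increases as $\tau_0\downarrow0$. The paths are dominated by those that start and end at height $\max g$ above a flat wall at that height. The latter are tight at time $\tau_*$ by Theorem~\ref{thm:exact}. So the limit $\tau_0\to0$ exists for every wall.

Now assume \eqref{eq:tip} with finite $W_\pm$, put $h=g(\tau_*)$ and fix $\epsilon>0$. For $M$ large enough,
\be
\label{eq:sandwich}
-M+g_{h+M,\,W_--\epsilon,\,W_+-\epsilon}\;\le\; g\;\le\; M+g_{h-M,\,W_-+\epsilon,\,W_++\epsilon}\qquad\text{on }[0,T].
\ee
Indeed, \eqref{eq:tip} gives both inequalities in a neighborhood of $\tau_*$ that is the same for all $M\ge|h|$. Outside this neighborhood they hold for large $M$ because $g$ is bounded.

The three walls agree at $\tau_*$. Start and end the two comparison systems at $-M$ and $M$ respectively. Then, for every $N$, the law of $\vec x$ lies stochastically between the two laws \eqref{eq:exact} with parameters $(h+M,W_\pm-\epsilon)$ and $(h-M,W_\pm+\epsilon)$. The constant $M$ does not depend on $N$.

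\section{Determinantal structure and the large-$N$ limit}
\label{sec:largeN}

\subsection{Determinantal structure and monotonicity}

For increasing positive sequences $\ba,\bb$ and a weight $w$, we call \emph{M\"untz ensemble} the law with density proportional to
\be
\label{eq:muntz}
\det[x_j^{a_i}]\,\det[x_j^{b_i}]\prod_{j=1}^Nw(x_j),\qquad 0<x_1<\dots<x_N .
\ee
It is a biorthogonal ensemble and hence determinantal \cite{Borodin}. Its kernel is the projection in $L^2(0,\infty)$ onto the span of the $\sqrt w\,x^{a_i}$, along the orthogonal complement of the span of the $\sqrt w\,x^{b_i}$. For admissible sequences, define
\be
\label{eq:Kab}
K_{\ba,\bb}(x,y)=\int_0^1\varphi_{\ba,\bb}(px)\varphi_{\bb,\ba}(py)\,dp,\qquad
\varphi_{\ba,\bb}(x)=\int_{\mathcal C}\frac{dz}{2\pi\ii}\frac{\Pi_\bb(-1-z)}{\Pi_\ba(z)}\,x^z .
\ee

\begin{theorem}
\label{thm:muntz}
Let $\ba,\bb$ be admissible and let $w(x)=e^{-x^2/2-\theta x}$ with $\theta\in\mathbb R$ fixed. For every $m$, the first $m$ points of \eqref{eq:muntz}, multiplied by $\sqrt{2N}$, converge in law to those of the determinantal process with kernel $K_{\ba,\bb}$.
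\end{theorem}

The proof ends in Section~\ref{sec:general}. We first record a monotonicity property. The monotonicity of ratios of generalized Vandermonde determinants on which it rests is known, see \cite{KT}.

\begin{lemma}
\label{lem:mono}
The ensemble \eqref{eq:muntz} increases stochastically when exponents are raised, or when $w$ is multiplied by a nondecreasing function.
\end{lemma}

\begin{proof}
All minors of the matrix $(x^a)$, with rows and columns in increasing order, are positive. Write $V=\det[x_j^{a_i}]$, and display only the arguments that vary. Let $x_j'$, $x_k'$, $a_i'$ be slightly larger than $x_j$, $x_k$, $a_i$, where $j\ne k$. Consider the differences
\[
V(x_j,x_k)V(x_j',x_k')-V(x_j',x_k)V(x_j,x_k'),\qquad
V(a_i,x_j)V(a_i',x_j')-V(a_i',x_j)V(a_i,x_j').
\]
The first is a product of two ordered minors by the three-term Pl\"ucker relation. So is the second, by the Desnanot-Jacobi identity. Hence $\partial_{x_j}\partial_{x_k}\ln V\ge0$ and $\partial_{a_i}\partial_{x_j}\ln V\ge0$.

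The chamber is convex and closed under coordinatewise maximum and minimum. The first inequality therefore shows that the density $f$ satisfies $f(\vec x\vee\vec y)f(\vec x\wedge\vec y)\ge f(\vec x)f(\vec y)$. By the FKG inequality for densities \cite{KR}, increasing functions are positively correlated. By the second inequality, each change in the statement multiplies $f$ by an increasing function. This proves the lemma.
\end{proof}

\subsection{The uniform weight}
\label{sec:uniform}

This case is explicit, and the computation is essentially that of Johansson \cite{Johansson}, see also \cite{BEZ}. Take $n$ particles and $w=\mathbf 1_{(0,2n)}$. The Gram matrix $(2n)^{1+a_i+b_j}/(1+a_i+b_j)$ is of Cauchy type. Inverting it gives the kernel
\be
\label{eq:cauchy}
\sum_{i,j=1}^n\frac{\Pi_{\bb,n}(-1-a_i)}{\Pi'_{\ba,n}(a_i)}\,\frac{\Pi_{\ba,n}(-1-b_j)}{\Pi'_{\bb,n}(b_j)}\,\frac{x^{a_i}y^{b_j}}{1+a_i+b_j}.
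\ee
By the residue theorem, for $x,y<2n$ this is \eqref{eq:Kab} with $\Pi_{\ba,n},\Pi_{\bb,n}$ in place of $\Pi_\ba,\Pi_\bb$.

\begin{lemma}
\label{lem:uniform}
For admissible $\ba,\bb$, the kernel \eqref{eq:cauchy} converges to $K_{\ba,\bb}$ uniformly on $(0,r]^2$ for every $r$. On such a square, $K_{\ba,\bb}$ is bounded and depends continuously on $(\ba,\bb)$ in the uniform norm.
\end{lemma}

\begin{proof}
Let $z=te^{\pm\ii\pi/4}$. We claim that
\be
\label{eq:bound}
\left|\frac{\Pi_{\bb,n}(-1-z)}{\Pi_{\ba,n}(z)}\right|\le Ce^{Ct}\min(n,1+t)^{-t/\sqrt2},
\ee
where $C$ is uniform when $\ba,\bb$ range over $\delta$-bounded sets. Write
\[
1+\frac{1+z}{b_k}=\Big(1+\frac1{b_k}\Big)\Big(1+\frac z{b_k+1}\Big).
\]
The product of the first factors is at most $C\sqrt n$. It is compensated by the prefactor $|(2n)^{-z-1/2}|=(2n)^{-t/\sqrt2-1/2}$.

The functions $u\mapsto\ln|1\pm ue^{\ii\pi/4}|$ are Lipschitz on $[0,\infty)$. So replacing both $a_k$ and $b_k+1$ by $2k$ costs a factor $e^{Ct}$. What remains is $\exp\sum_{k\le n}\eta(t/2k)$, where
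\[
\eta(u)=\frac12\ln\frac{1+\sqrt2u+u^2}{1-\sqrt2u+u^2}\le\min\big(C,\sqrt2u+Cu^2\big).
\]
Splitting the sum at $k=1+t$ bounds it by $\frac t{\sqrt2}\ln_+\frac n{1+t}+C(1+t)$. This proves \eqref{eq:bound}. For $x\le r$ and $n$ large, the integrand is then at most $C_re^{-t}$, and all the assertions follow by dominated convergence.
\end{proof}

By Hadamard's inequality, the generating functionals $\langle\prod_k(1+\phi(x_k))\rangle$ converge to $\det(1+\phi K_{\ba,\bb})$ for bounded $\phi$ of bounded support. Hence the determinantal process $\xi_1<\xi_2<\cdots$ with kernel $K_{\ba,\bb}$ exists, and the numbers of points in bounded intervals converge jointly in law. The probabilities
\be
\label{eq:F}
F_{\ba,\bb}(\vec r)=P(\xi_1\le r_1,\dots,\xi_m\le r_m)
\ee
are continuous in $\vec r$, $\ba$ and $\bb$. By Lemma~\ref{lem:mono}, they decrease when exponents are raised.

\subsection{Changing the weight}
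\label{sec:weight}

We now show that, for suitable exponents, the limit does not depend on the weight. Transferring a local limit from one weight to another is in the spirit of Lubinsky's method for orthogonal polynomials \cite{Lubinsky}. The description of M\"untz spaces on an interval by Blaschke products is classical, see \cite{BEZ,AM}.

We treat simultaneously two families of weights $w_N(x)=w(x/L_N)$:
\begin{itemize}
\item[(U)] $w=\mathbf 1_{(0,1)}$ and $L_N=2N$;
\item[(G)] $w=q(x)e^{-x^2/2}$ and $L_N=\sqrt{2N}$, where $q$ is continuous and positive, $q(0)=1$, and $q$ and $1/q$ are bounded.
\end{itemize}
In both cases $w_N\to1$ locally uniformly. We write $w_N^0$ for the weight with $q=1$, so that $w_N^0=w_N$ in case (U). We set $w_N^{-1/2}=0$ where $w_N=0$. All operators act on real $L^2(0,\infty)$. We denote by $\chi_r$ the multiplication by $\mathbf 1_{(0,r)}$ and by $\mathcal S$ the unitary sine transform.

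\subsubsection{Deleting and inserting exponents}

For $\lambda>0$, define
\be
(B_\lambda f)(x)=(2\lambda+1)\int_0^1f(ux)\,u^\lambda\,du-f(x),\qquad\text{so that}\qquad
B_\lambda x^z=\frac{\lambda-z}{\lambda+1+z}\,x^z .
\ee
The multiplier has modulus one on $\operatorname{Re}z=-1/2$. By the Mellin-Plancherel theorem, the $B_\lambda$ are commuting unitary operators.

Call a set $J\subset(0,\infty)$ \emph{sparse} if $\sum_{\lambda\in J}1/\lambda<\infty$. For such a set the product of the multipliers converges, so $B_J=\prod_{\lambda\in J}B_\lambda$ converges strongly to a unitary operator. It multiplies each positive power of $x$ by a constant, and it annihilates $x^\lambda$ for $\lambda\in J$.

The restriction of $B_Jf$ to $(0,r)$ depends only on that of $f$. Hence $B_J$ is a contraction of each $L^2(0,r)$. A nonincreasing weight is a superposition of indicators $\mathbf 1_{(0,r)}$, so $B_J$ is also a contraction of $L^2(w_N^0\,dx)$. It follows that the operators
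\be
\label{eq:Btilde}
\sqrt{w_N}\,B_J\,w_N^{-1/2}\qquad\text{and}\qquad\sqrt{w^0_N}\,B_J\,w_N^{-1/2}
\ee
are bounded uniformly in $N$. They converge strongly to $B_J$, and their adjoints to $B_J^*$. It suffices to check this on functions supported in some $(0,r)$. There it follows from $w_N\to1$, since $B_J^*$ preserves $L^2(0,r)$.

The inverse $B_\lambda^*$ is given by the following formula with $\infty$ in place of $L_N$:
\be
(C_Nf)(x)=(2\lambda+1)\,x^\lambda\int_x^{L_N}f(t)\,t^{-\lambda-1}dt-f(x).
\ee
For $\gamma\ne\lambda$, the function $C_Nx^\gamma$ is a combination of $x^\gamma$ and $x^\lambda$. The integral part of $\sqrt{w_N}\,C_N\,w_N^{-1/2}$ has a kernel bounded by $C/\max(x,t)$, uniformly in $N$. This is clear for $x<t<L_N$. For $L_N<t<x$ the kernel vanishes in case (U), and in case (G) it is at most
\[
\frac Cx\,(x/t)^{\lambda+1}e^{-[(x/t)^2-1]/4}.
\]
The kernel $1/\max(x,t)$ is bounded on $L^2$ by Hardy's inequality. By dominated convergence,
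\be
\label{eq:Ctilde}
\sqrt{w_N}\,C_N\,w_N^{-1/2}\to B_\lambda^*\quad\text{strongly, together with the adjoints.}
\ee

We need two more identities. The first is $B_J^*\mathcal S=\mathcal SB_J$. It holds because $B_\lambda$ is a real superposition of unitary dilations, and $\mathcal S$ inverts dilations. The second is
\be
\label{eq:split}
\chi_\ell=B_J^*\chi_\ell B_J+Q_{J,\ell},
\ee
where $Q_{J,\ell}$ is the orthogonal projection onto the closed span of the $\chi_\ell x^\lambda$, $\lambda\in J$. To see this, note that $B_J^*\chi_\ell B_J$ projects onto the subspace $B_J^*L^2(0,\ell)$ of $L^2(0,\ell)$. Its complement there is the null space of $\chi_\ell B_J$. For one factor, this null space is spanned by $x^\lambda$. For finite $J$ it thus has dimension at most $|J|$, and it contains every $x^\lambda$ with $\lambda\in J$. Infinite $J$ follows by a strong limit.

Finally, $\chi_rQ_{J,\ell}$ is Hilbert-Schmidt when $\ell/r$ is large enough. By scaling we may take $\ell=1$. For a finite $I\subset J$, formula \eqref{eq:cauchy} shows that $Q_{I,1}$ has kernel $\int_0^1\psi(px)\psi(py)\,dp$, with
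\[
\psi(x)=\int_{\mathcal C}\frac{dz}{2\pi\ii}\,x^z\prod_{\lambda\in I}\frac{\lambda+1+z}{\lambda-z}.
\]
On $\mathcal C$ the product is at most $\exp[C(1+|z|)\sum_{\lambda\in J}1/\lambda]$. So $\psi$ is bounded on some interval $(0,x_0)$, uniformly in $I$. Letting $I\uparrow J$ gives $\operatorname{Tr}\chi_{x_0}Q_{J,1}\chi_{x_0}<\infty$.

\subsubsection{Equal sequences of exponents}

Let $O$ be the set of odd positive integers. Say that a set $\Lambda$ is \emph{close to $O$} if $J=O\setminus\Lambda$ and $J'=\Lambda\setminus O$ are sparse, and put $U_\Lambda=B_JB_{J'}^*$. Fix cutoffs $d_N\sim2N$. Let $P_N^\Lambda$ be the orthogonal projection onto
\[
M_N(\Lambda)=\operatorname{span}\{\sqrt{w_N}\,x^\lambda:\ \lambda\in\Lambda,\ \lambda\le d_N\},
\]
and let $P^\Lambda$ be the orthogonal projection onto $M(\Lambda)=U_\Lambda\,\mathcal S\,L^2(0,1)$.

\begin{lemma}
\label{lem:proj}
Let $\Lambda$ be close to $O$. In both cases (U) and (G), $P_N^\Lambda\to P^\Lambda$ strongly, and $\chi_rP_N^\Lambda\to\chi_rP^\Lambda$ in Hilbert-Schmidt norm for every $r$.
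\end{lemma}

\begin{proof}
Let $\mathcal L^-(\Lambda)$ be the closed space of strong limits of sequences $f_N\in M_N(\Lambda)$. Let $\mathcal L^+(\Lambda)\supset\mathcal L^-(\Lambda)$ be the set of weak limits along subsequences. Strong convergence of the projections is equivalent to $\mathcal L^-(\Lambda)=\mathcal L^+(\Lambda)=M(\Lambda)$.

\emph{The set $O$.} Let $P_N^0$ be the projection for $\Lambda=O$ and the weight $w_N^0$. Its kernel is $k_N(x,y)-k_N(x,-y)$, where $k_N$ is a rescaled Legendre or Hermite Christoffel-Darboux kernel. By the classical asymptotics \cite{Szego}, $k_N(x,y)\to\sin(x-y)/\pi(x-y)$ locally uniformly. So the kernel of $P_N^0$ tends to $K_{\rm Hb}$, which is the kernel of $P^O=\mathcal S\chi_1\mathcal S$.

Weak convergence of projections to a projection is strong. The traces over $(0,r)$ also converge, so $\chi_rP_N^0$ converges in Hilbert-Schmidt norm. Multiplication by $q(x/L_N)^{\pm1/2}$ tends strongly to the identity. Hence $\mathcal L^\pm(O)=M(O)$ for every $q$.

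\emph{Finite changes.} For a sparse subset $I$ of any set $\Lambda$ close to $O$, the first operator in \eqref{eq:Btilde} with $J=I$ maps $M_N(\Lambda)$ into $M_N(\Lambda\setminus I)$. It preserves both strong and weak convergence, because it converges strongly together with its adjoint. Therefore
\be
\label{eq:incl}
B_I\,\mathcal L^\pm(\Lambda)\subset\mathcal L^\pm(\Lambda\setminus I)\subset\mathcal L^\pm(\Lambda).
\ee
For $I=\{\lambda\}$ and large $N$, the operator \eqref{eq:Ctilde} maps $M_N(\Lambda\setminus I)$ into $M_N(\Lambda)$, so the first inclusion is an equality. By induction, $\mathcal L^\pm(\Lambda)=M(\Lambda)$ whenever $J$ and $J'$ are finite.

\emph{Sparse changes.} Let $\Lambda_n$ agree with $\Lambda$ on $(0,n]$ and with $O$ on $(n,\infty)$. Let $J_n$ and $J_n'$ be the parts of $J$ and $J'$ above $n$. Deleting $J_n$ from $\Lambda\cup\Lambda_n$ gives $\Lambda$, and deleting $J_n'$ gives $\Lambda_n$. So \eqref{eq:incl} yields
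\[
B_{J_n}M(\Lambda_n)\subset\mathcal L^-(\Lambda),\qquad B_{J_n'}\,\mathcal L^+(\Lambda)\subset M(\Lambda_n).
\]
As $n\to\infty$, the unitary operators $B_{J_n}$ and $B_{J_n'}$ tend strongly to the identity, and $U_{\Lambda_n}$ tends strongly to $U_\Lambda$, as do the adjoints. Hence $M(\Lambda)\subset\mathcal L^-(\Lambda)\subset\mathcal L^+(\Lambda)\subset M(\Lambda)$.

\emph{Hilbert-Schmidt convergence.} Put $B=B_{J'}$ and choose $\ell>r$ so that $\chi_rQ_{J',\ell}$ is Hilbert-Schmidt. The operator $\sqrt{w_N^0}\,B\,w_N^{-1/2}$ maps $M_N(\Lambda)$ into the range of $P_N^0$. Inserting \eqref{eq:split} therefore gives
\begin{align*}
\chi_rP_N^\Lambda={}&\Big[\chi_r\sqrt{w_N}\,B^*(w_N^0)^{-1/2}\chi_\ell\Big]\Big[\chi_\ell P_N^0\Big]\Big[\sqrt{w_N^0}\,B\,w_N^{-1/2}P_N^\Lambda\Big]\\
&+\Big[\chi_r\sqrt{w_N}\Big]\Big[\chi_rQ_{J',\ell}\Big]\Big[\chi_\ell\,w_N^{-1/2}P_N^\Lambda\Big].
\end{align*}
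In each term, the first bracket converges in operator norm and the second in Hilbert-Schmidt norm. The third is uniformly bounded and its adjoint converges strongly. Such a product converges in Hilbert-Schmidt norm, as one sees by approximating the limit of the middle factor by a finite-rank operator.
\end{proof}

\subsubsection{Sequences that are eventually equal}

\begin{lemma}
\label{lem:heads}
Let $\ba,\bb$ be admissible with $a_k=b_k$ for $k>n$, and suppose that $\Lambda=\{a_k:k>n\}$ is close to $O$. Then for weights of type (G), the ensemble \eqref{eq:muntz} satisfies $P(x_1\le r_1,\dots,x_m\le r_m)\to F_{\ba,\bb}(\vec r)$.
\end{lemma}

\begin{proof}
Take $d_N=a_N$ and consider both cases (U) and (G). For $\lambda\notin\Lambda$ and large $N$, the difference $P_N^{\Lambda\cup\{\lambda\}}-P_N^\Lambda$ projects onto a unit vector $e_{\lambda,N}$. Its limit can be computed. We have
\[
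M(\Lambda\cup\{\lambda\})=B_\lambda^*M(\Lambda)=U_\Lambda\,\mathcal S\,B_\lambda L^2(0,1).
\]
By \eqref{eq:split}, $B_\lambda L^2(0,1)$ is the orthogonal sum of $L^2(0,1)$ and the line spanned by
\be
\label{eq:new}
B_\lambda(\chi_1x^\lambda)=x^{-\lambda-1}\mathbf 1_{x>1}.
\ee
Lemma~\ref{lem:proj} then shows that, with suitable signs, $e_{\lambda,N}$ converges in norm to
\[
e_\lambda=\sqrt{2\lambda+1}\;U_\Lambda\,\mathcal S\big(x^{-\lambda-1}\mathbf 1_{x>1}\big),\qquad\text{and}\qquad
\langle e_\lambda|e_\mu\rangle=\frac{\sqrt{(2\lambda+1)(2\mu+1)}}{1+\lambda+\mu}.
\]

The correlation kernel of the ensemble is
\be
K_N=P_N^\Lambda+\sum_{i,j=1}^n(G_N^{-1})_{ij}\,|e_{a_i,N}\rangle\langle e_{b_j,N}|,\qquad (G_N)_{ji}=\langle e_{b_j,N}|e_{a_i,N}\rangle .
\ee
The limit of $G_N$ is a Cauchy matrix up to diagonal factors, so it is invertible. Hence $\chi_rK_N\chi_r$ converges in trace norm, to the same operator in cases (U) and (G). The generating functionals $\det(1+\phi K_N)$ thus have the same limit in both cases. In case (U) this limit was found in Section~\ref{sec:uniform}.
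\end{proof}

The case $n=0$ shows that the process with $\ba=\bb$ enumerating $\Lambda$ has kernel $P^\Lambda$. Its number of points in $(0,r)$ has mean $\operatorname{Tr}\chi_rP^\Lambda\chi_r$, and its variance is at most the mean. Since $P^\Lambda$ has infinite rank, this process has infinitely many points almost surely.

\subsection{General exponents and general walls}
\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:muntz}]
Choose $C\ge1$ with $|a_k-2k|\le C\sqrt k$ and $|b_k-2k|\le C\sqrt k$. Put $\gamma_k^+=2k-1+2\lceil C\sqrt k\rceil$. Let $\gamma_k^-$ enumerate the union of $O$ and a set of positive even integers whose counting function is asymptotic to $C\sqrt x$. Then $\gamma_k^-=2k-(2\sqrt2C+o(1))\sqrt k$. Both sequences are admissible and close to $O$. Moreover $a_k,b_k\le\gamma_k^+$ for all $k$, and $a_k,b_k\ge\gamma_k^-$ for large $k$. Comparison with $\gamma^+$ shows that the process with kernel $K_{\ba,\bb}$ has infinitely many points.

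Define
\[
a_k^{+,n}=\begin{cases}a_k,&k\le n,\\ \gamma_k^+,&k>n,\end{cases}
\qquad
a_k^{-,n}=\begin{cases}(1-n^{-1/3})\,a_k,&k\le n,\\ \gamma_k^-,&k>n,\end{cases}
\]
and define $\bb^{\pm,n}$ in the same way. For large $n$ these sequences are strictly increasing, because $n^{-1/3}a_n\gg\sqrt n$. They bound $\ba$ and $\bb$ from above and below, and their $\delta$-distance from $\ba$ and $\bb$ is $O(n^{-1/3}\ln n)$. Each pair $(\ba^{\pm,n},\bb^{\pm,n})$ satisfies the hypotheses of Lemma~\ref{lem:heads}.

Take a weight of type (G). By Lemma~\ref{lem:mono}, all limit points of $P(x_1\le r_1,\dots,x_m\le r_m)$ as $N\to\infty$ lie between $F_{\ba^{+,n},\bb^{+,n}}(\vec r)$ and $F_{\ba^{-,n},\bb^{-,n}}(\vec r)$. Both bounds tend to $F_{\ba,\bb}(\vec r)$ as $n\to\infty$. So the conclusion of Lemma~\ref{lem:heads} holds for all admissible $\ba,\bb$.

It remains to include $\theta$. For $0<\epsilon<1$, define $V_\pm$ by $V_\pm(0)=0$ and
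\[
V_\pm'(x)=(1\pm\epsilon)x\pm|\theta|\,\mathbf 1_{x<|\theta|/\epsilon}.
\]
Then $V_-'\le x+\theta\le V_+'$. By Lemma~\ref{lem:mono}, our ensemble lies between those with the weights $e^{-V_\pm}$. In the variable $\sqrt{2N(1\pm\epsilon)}\,x$, these two weights are of type (G). Hence all limit points of $P(\sqrt{2N}x_k\le r_k\text{ for }k\le m)$ lie between the two numbers $F_{\ba,\bb}(\sqrt{1\pm\epsilon}\;\vec r)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the variable $x/\sqrt v$, the law \eqref{eq:exact} is a M\"untz ensemble with $\theta=h/\sqrt v$. Its exponents are admissible by Lemma~\ref{lem:spec}. By \eqref{eq:weyl}, the kernel $K_{\ba(W_-),\ba(W_+)}$ equals $K_{W_-,W_+}$, since the factors $e^{W_\pm^2/4}$ cancel.

Now apply Theorem~\ref{thm:muntz} to the two comparison systems in \eqref{eq:sandwich}. Their limits do not depend on $M$. All limit points of $P(k_Fx_k\le r_k\text{ for }k\le m)$ therefore lie between the values of \eqref{eq:F} for the coefficients $W_\pm+\epsilon$ and $W_\pm-\epsilon$. By Lemmas~\ref{lem:spec} and \ref{lem:uniform}, both values tend to $F_{\ba(W_-),\ba(W_+)}(\vec r)$ as $\epsilon\to0$.
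\end{proof}

\subsection{Properties of the limiting process}

We prove the four parts of Theorem~\ref{thm:props} in order.

\subsubsection{Short distances from the tip}

In the integral for $\varphi_{W_-,W_+}$, move the apex of $\mathcal C$ past the poles $a_1,\dots,a_m$, replacing the initial parts of the rays by a vertical segment between $a_m$ and $a_{m+1}$. Do the same for $\varphi_{W_+,W_-}$. This gives
\[
K_{W_-,W_+}(x,y)=\iint\frac{x^zy^u}{1+z+u}\,\mu(dz)\,\mu'(du).
\]
Here $\mu$ is the sum of the atoms $c_k\delta_{a_k}$, $k\le m$, and of a finite complex measure supported in $\operatorname{Re}z\ge a_m+\kappa$ for some $\kappa>0$. The measure $\mu'$ is analogous. If $\mathcal N$ is the number of points in $(0,r)$, integrating the $m$-point function gives
\[
S_m:=\Big\langle\binom{\mathcal N}m\Big\rangle=\frac1{m!}\int\det_{1\le i,j\le m}\Big[\frac1{1+z_i+u_j}\Big]\prod_{i=1}^m\frac{r^{1+z_i+u_i}}{1+z_i+u_i}\,\mu(dz_i)\,\mu'(du_i).
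\]

The determinant is bounded, and it vanishes when two $z_i$ or two $u_i$ coincide. So the leading terms as $r\to0$ are those in which the $z_i$ are a permutation of $a_1,\dots,a_m$ and the $u_i$ a permutation of $b_1,\dots,b_m$. They sum to the right side of \eqref{eq:small}, and all other terms are smaller by a positive power of $r$. Both $c_k$ and $c_k'$ have sign $(-1)^{k-1}$, so $C_m>0$. The same formula gives $S_{m+1}=o(S_m)$. Part (i) now follows from the Bonferroni inequalities $S_m-mS_{m+1}\le P(\mathcal N\ge m)\le S_m$.

\subsubsection{Recovering the tip coefficients}

Exchanging $W_-$ and $W_+$ transposes the kernel, which does not change the process. Conversely, the exponents in \eqref{eq:small} are unchanged by dilations, and they determine $a_k(W_-)+a_k(W_+)$ for every $k$. By \eqref{eq:weyl}, they determine $W_-+W_+$.

The function $a_1(W)$ is convex. Indeed, by the Pr\'ekopa-Leindler theorem \cite{BL}, the probability that the stationary Ornstein-Uhlenbeck process stays above $W$ for a given time is log-concave in $W$, and $a_1(W)/2$ is its decay rate. The function $a_1$ is also analytic, positive and nonconstant on $\mathbb R$, so it is not affine on any interval. It is therefore strictly convex. Given $W_-+W_+$, the value of $a_1(W_-)+a_1(W_+)$ thus determines $|W_--W_+|$.

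For $W_\pm=0$ the exponents enumerate $O$, and the kernel is that of $P^O$, namely $K_{\rm Hb}$. This proves (ii).

\subsubsection{Last passage percolation}

For exponential weights with rates $\alpha_i+\beta_j$, the last passage time across an $n\times n$ square is distributed as the largest point of the density proportional to $\det[e^{-\alpha_iy_j}]\det[e^{-\beta_iy_j}]$ on $y_j>0$ \cite{Johansson,BP}. Take $\alpha_i=a_i+\frac12$ and $\beta_i=b_i+\frac12$. The substitution $x=2n\,e^{-y}$ turns this density into the ensemble of Section~\ref{sec:uniform}. Part (iii) follows from Lemma~\ref{lem:uniform}.

\subsubsection{Sharper cusps}

Suppose that both limits in \eqref{eq:tip} are $+\infty$. Then the lower bound in \eqref{eq:sandwich} holds with any finite coefficient $W$ on both arcs. For $W>0$ and $Y\ge0$ we have $(W+Y)^2\ge W^2+Y^2$, so the min-max principle gives $a_k(W)\ge2k-1+W^2/4$.

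Given $n$, take $W^2\ge8n$. The particles then asymptotically dominate the process with kernel $P^\Lambda$, where $\Lambda=O\setminus J$ and $J=\{1,3,\dots,2n-1\}$. By \eqref{eq:split}, $P^\Lambda=\mathcal S(\chi_1-Q_{J,1})\mathcal S$. This decreases to zero as $n\to\infty$, because odd polynomials are dense in $L^2(0,1)$. So the mean number of points in $(0,r)$ tends to zero, and $k_Fx_1\to\infty$.

Suppose that both limits are $-\infty$. Then the upper bound in \eqref{eq:sandwich} holds with any finite $W$. Let $\Lambda=O\cup\{2,4,\dots,2n\}$, whose $k$-th element is $\max(k,2k-1-2n)$. For $W\le-1$ and all $k$ beyond some $k_0(n)$, formula \eqref{eq:weyl} gives $a_k(W)\le a_k(-1)\le2k-1-2n$. For each of the remaining $k$, the oscillator level $a_k(W)$ tends to $k-1$ as $W\to-\infty$. So the particles are asymptotically dominated by the process with kernel $P^\Lambda$.

By \eqref{eq:new}, the space $\mathcal SM(\Lambda)$ contains $L^2(0,1)$ and the functions $x^{-2j-1}\mathbf 1_{x>1}$ for $1\le j\le n$. As $n\to\infty$ these span a dense subspace, by Weierstrass' theorem in the variable $1/x$. Hence $P^\Lambda$ increases to the identity. The mean number of points in $(0,r)$ tends to infinity while the variance stays below the mean, so $k_Fx_m\to0$. This proves (iv).

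\section{Conclusion}
\label{sec:conclusion}

We studied non-crossing Brownian bridges at a point where the wall has a square root singularity. At the junction of two semicircles their joint distribution is a M\"untz ensemble, whose exponents are twice the fermion energies of the two arcs. For every fixed wall with finite tip coefficients, the bottom particles converge to the determinantal process with kernel \eqref{eq:K}. In the corresponding formula for the hard-wall kernel the integrand is a ratio of Gamma functions, and the singularity replaces each of them by the spectral determinant $D_z(W)$ of the oscillator \eqref{eq:H}. The survival exponents of Ref.~\cite{GLMS} enter the statistics of a single snapshot through Eq.~\eqref{eq:small}.

Several questions remain open. We treated one observation time, and one would like to know the multi-time process around the tip. We kept the wall independent of $N$. For a wall of height of order $\sqrt N$ with a square root singularity of order one, at a point where the gas touches it and which is otherwise smooth, we expect the same kernel with a different $k_F$, but we have not proved this. For cusps with $\alpha<1/2$, we showed that $1/k_F$ is the wrong scale without finding the right one. Finally, a frozen Brownian wall is of square root size at every scale but has no tip coefficients at a fixed time, and it may lead to a random version of the hard edge found here.

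\end{document}
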